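\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Two-sided error bounds with constants depending only on the dimension for linear complementarity problems for $B$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for the linear complementarity problem with a $B$-matrix are usually multiples of the natural residual, and even the best multiple can exceed the true error by an arbitrarily large factor. We give an explicit residual $\eta$ such that
\[
\tfrac12\,\eta(x)\le\|x-x^*\|_\infty\le O(n^2\log n)\,\eta(x)
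\]
for every $B$-matrix of order $n$, every right-hand side and every $x$. The implied constant is absolute. In exact arithmetic, $\eta$ is evaluated in $O(n^2)$ operations, after a randomized preprocessing of the matrix of expected cost $O(n^3)$. For strictly or weakly chained row diagonally dominant matrices with positive diagonal, we obtain the factor $O(n\log n)$. Among residuals that are maxima of polynomially many concave functions, both factors are optimal up to $O(\log^2 n)$, and for general $M$-matrices of large order no factor depending only on $n$ is possible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $M=[m_{ij}]\in\R^{n\times n}$ and $q\in\R^n$, with $n\ge2$. The linear complementarity problem LCP$(M,q)$ asks for $x\in\R^n$ with
\[
x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0;
\]
see \cite{CPS} for its theory and applications. Suppose that $M$ is a $P$-matrix, meaning that its principal minors are positive. Then there is exactly one solution $x^*$. The error of a vector $x$ is usually measured by the natural residual $r(x)=\min\{x,Mx+q\}$. Sharpening estimates of Mathias and Pang \cite{MP}, Chen and Xiang \cite{CX} proved that
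\begin{equation}\label{eq:CX}
\frac{\|r(x)\|_\infty}{\max\{1,\|M\|_\infty\}}\le\|x-x^*\|_\infty\le\kappa(M)\,\|r(x)\|_\infty,
\end{equation}
where $\kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty$ and $D=\diag(d)$.

Much work has gone into estimating $\kappa(M)$ for the $B$-matrices of Pe\~na \cite{Pena}. These are the matrices in which the mean of each row is positive and exceeds every off-diagonal entry of that row. Write $N=\{1,\dots,n\}$, let $e$ be the vector of ones, and split
\begin{equation}\label{eq:split}
M=B^++r^+e^T,\qquad r_i^+=\max\{0,\ \max_{j\ne i}m_{ij}\},\qquad B^+=[b_{ij}].
\end{equation}
If $M$ is a $B$-matrix, then $B^+$ is a strictly diagonally dominant $M$-matrix. Garc\'{\i}a-Esnaola and Pe\~na used this to obtain the following estimate.

\begin{thm}[\cite{GP}]\label{th:GP}
If $M$ is a $B$-matrix and $\beta=\min_{i\in N}\bigl(b_{ii}-\sum_{j\ne i}|b_{ij}|\bigr)$, then
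\[
\kappa(M)\le\frac{n-1}{\min\{\beta,1\}}.
\]
\end{thm}

This estimate deteriorates when the dominance of $B^+$ is weak, that is, when $\beta$ is small. Li and Li \cite{LL1,LL2} found estimates that can stay bounded as $\beta\to0$, and Li, Gan and Yang improved them as follows.

\begin{thm}[\cite{LGY}]\label{th:LGY}
If $M$ is a $B$-matrix, then
\[
\kappa(M)\le\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j},
\]
where $\bar\beta_i=b_{ii}-l_i\sum_{j>i}|b_{ij}|$ and $l_i=\max_{k\ge i}b_{kk}^{-1}\sum_{j\ge i,\,j\ne k}|b_{kj}|$.
\end{thm}

A further improvement is given in \cite{GL}, and wider classes are treated in \cite{LDL,HLZ}. Exact computation of constants of this kind is studied in \cite{DG,ZH}. Other residuals, again with constants depending on the data, appear in \cite{MR}.

The aim of these refinements is an error bound that stays accurate under weak dominance. No estimate of $\kappa(M)$ can achieve this for all $B$-matrices. Already for $n=3$, two vectors with the same $|r(x)|$ can have errors of arbitrarily large ratio (Example~\ref{ex}).

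In this paper we change the residual. We apply the minimum in $r(x)$ to weighted sums of rows, over at most $2n-1$ index sets that depend only on $M$. This leads to an explicit function $\eta$ with
\begin{equation}\label{eq:intro}
\tfrac12\,\eta(x)\le\|x-x^*\|_\infty\le(n+1)\bigl(24nH_{n+1}+\tfrac32\bigr)\,\eta(x)
\end{equation}
for every $B$-matrix and all $q$ and $x$, where $H_k=1+\frac12+\dots+\frac1k$ (Theorem~\ref{th:main}). Neither constant involves the entries of $M$. For comparison, the constant in Theorem~\ref{th:LGY} is at least $n(n-1)$ and is unbounded for fixed $n$. To our knowledge, no two-sided bound with constants depending only on $n$ was known, even for strictly diagonally dominant $M$-matrices.

For weakly chained row diagonally dominant matrices with positive diagonal, we obtain the factor $O(n\log n)$ (Theorems~\ref{th:M} and~\ref{th:H}). Theorem~\ref{th:lower} shows that the orders $n^2$ and $n$ are necessary, up to logarithms, for any residual that is a maximum of polynomially many concave functions.

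Several ingredients come from other areas. Summing equations with stationary weights is the aggregation of Simon and Ando \cite{SA}, and taking the smallest distance to the obstacle over a group of indices is used in Mandel's multilevel method \cite{Man}. Nested families of cuts are used for linear systems and network flows in \cite{GMZ,Rac,She}. We choose our index sets by applying the random partitions of \cite{CKR,FRT} to a nonsymmetric form of the resistance distance \cite{KR}, and we use an analogue of Foster's identity \cite{Fos}. The link between these tools and complementarity is the maximum principle in Lemma~\ref{le:max}.

\section{Main results}

We begin with notation. A nonsingular $M$-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. Its principal submatrices are of the same kind and have positive determinants \cite{BP}. For such a matrix $A$, the solution of LCP$(A,q)$ is the least $x\ge0$ with $Ax+q\ge0$ \cite[Section~3.11]{CPS}. It is therefore a nonincreasing function of $q$.

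We call $A$ a \emph{dominant $M$-matrix} if it is a nonsingular $M$-matrix and $Ae\ge0$. The matrix $B^+$ in (\ref{eq:split}) is dominant when $M$ is a $B$-matrix, and also when $M$ is a weakly chained diagonally dominant $B$-matrix \cite{LL2}. We write $e_i$ for a unit vector and $e_T$ for the indicator vector of a set $T$. Operation counts refer to exact arithmetic, and a rounded logarithm counts as one operation.

\begin{definition}
A \emph{hierarchy} for a dominant $M$-matrix $A=[a_{ij}]\in\R^{n\times n}$ is a pair $(p,\T)$ with the following properties. The vector $p$ is positive and $A^Tp\ge0$. The family $\T$ consists of nonempty subsets of $N$ and contains all singletons, and any two of its members are nested or disjoint. For $T\in\T$ and $y\in\R^n$, put
\[
\sigma(T)=\sum_{i,j\in T}p_ia_{ij},\qquad
[y]_T=\frac1{\sigma(T)}\sum_{i\in T}p_iy_i,\qquad
\underline y_T=\min_{i\in T}y_i .
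\]
\end{definition}

One can always take $p=A^{-T}e$, and $p=e$ is allowed when $A^Te\ge0$. We show below that $\sigma(T)>0$. The family $\T$ has at most $2n-1$ members. Once the $\sigma(T)$ are known, all the numbers $[y]_T$ and $\underline y_T$ are found in $O(n)$ operations by passing from smaller sets to larger ones.

Next we attach a constant to a hierarchy. Let $\bar A=\diag(p)A$ and $V=N\cup\{0\}$. Let $G=[g_{ij}]$ be $\bar A^{-1}$, bordered by a zero row and a zero column with index $0$, and put
\[
R_{ij}=g_{ii}+g_{jj}-g_{ij}-g_{ji}\qquad(i,j\in V).
\]
For $T\in\T$, let $\widehat T$ be the smallest member of $\T$ that strictly contains $T$. If there is none, let $\widehat T=T\cup\{0\}$. Define
\begin{equation}\label{eq:gamma}
\delta(T)=\max_{j\in\widehat T}\,\min_{i\in T}R_{ij},\qquad
\gamma=\sum_{T\in\T}\sigma(T)\,\delta(T).
\end{equation}

Finally, border $\bar A$ by a row and a column with index $0$ so that all row and column sums vanish, and call the result $L=[\ell_{ij}]$. Since $\bar Ae\ge0$ and $\bar A^Te\ge0$, the numbers $f_{ij}=-\ell_{ij}$, $i\ne j$, are nonnegative. We call $(i,j)$ an \emph{arc} if $f_{ij}>0$. Vectors $z\in\R^n$ are extended to $V$ by $z_0=0$.

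Three lemmas are needed.

\begin{lem}\label{le:basic}
Let $(p,\T)$ be a hierarchy for a dominant $M$-matrix $A$.
\begin{enumerate}
\item[\rm(i)] For $T\in\T$ and $z\in\R^n$,
\[
\sigma(T)=\sum_{i\in T,\ j\in V\setminus T}f_{ij}>0,\qquad |[Az]_T|\le2\|z\|_\infty .
\]
\item[\rm(ii)] For distinct $i,j\in V$, the vector $u=G(e_i-e_j)$ satisfies $Lu=e_i-e_j$ and $\max_k u_k-\min_k u_k=R_{ij}$. Moreover, $R$ is a metric on $V$ and $f_{ij}R_{ij}\le1$.
\item[\rm(iii)] $\sum_{i\ne j}f_{ij}R_{ij}\le2n$, where $i,j$ range over $V$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $T$ be any nonempty subset of $N$. The $j$th entry of $L^Te_T$ is $\sum_{i\notin T}f_{ij}\ge0$ for $j\in T$, and $-\sum_{i\in T}f_{ij}\le0$ for $j\notin T$. All entries sum to zero, and those in $T$ sum to $\sigma(T)$. Hence $\sigma(T)$ is both the total weight of the arcs entering $T$ and the total weight of those leaving $T$, and $\|L^Te_T\|_1=2\sigma(T)$.

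The row sums of $\bar A_{TT}$ are nonnegative and add up to $\sigma(T)$. They are not all zero, because $\bar A_{TT}$ is nonsingular. So $\sigma(T)>0$, and the inequality follows from $\sigma(T)[Az]_T=(L^Te_T)^Tz$.

This also shows that an arc leaves every nonempty proper subset of $V$, since either the subset or its complement lies in $N$.

(ii) The equation $Lu=e_i-e_j$ holds in the rows of $N$ by the definition of $G$. It holds in row $0$ because both sides sum to zero.

Suppose that the set on which $u$ is maximal does not contain $i$. At each $k$ in this set,
\[
\sum_{h\ne k}f_{kh}(u_k-u_h)=(Lu)_k\le0 .
\]
Then no arc leaves the set, which is impossible. So $u$ is maximal at $i$, and in the same way it is minimal at $j$. Therefore $\max u-\min u=u_i-u_j=R_{ij}$.

This number is positive because $u$ is not constant. Symmetry of $R$ is clear, and the triangle inequality holds because $\max u-\min u$ is a seminorm. Finally, $1=(Lu)_i\ge f_{ij}(u_i-u_j)$.

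(iii) Since the row and column sums of $L$ vanish,
\[
\sum_{i\ne j}f_{ij}(e_i-e_j)(e_i-e_j)^T=L+L^T .
\]
The arcs connect $V$, so the principal submatrix $\bar A+\bar A^T$ is positive definite. With $Q=\bar A^{-1}\bar A^T$, the same identity gives
\[
\sum_{i\ne j}f_{ij}R_{ij}=\tr\bigl(\bar A^{-1}(\bar A+\bar A^T)\bigr)=n+\tr Q .
\]
Now $Q^T\bar AQ=\bar A$, so $Q$ preserves the inner product defined by $\bar A+\bar A^T$. Its eigenvalues have modulus one, and hence $\tr Q\le n$.
\end{proof}

The second lemma is a maximum principle. It uses only the sets on which $z$ is large throughout, which is what allows it to be applied without knowing the support of $x^*$.

\begin{lem}\label{le:max}
Let $(p,\T)$ be a hierarchy for a dominant $M$-matrix $A$. Let $z\in\R^n$, $s\ge0$ and $S=\{i\in N:z_i>s\}$. If $[Az]_T\le s$ for every $T\in\T$ with $T\subseteq S$, then $z\le(1+\gamma)s\,e$.
\end{lem}

\begin{proof}
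Fix $k\in S$. Let $\mu\ge0$ be the $k$th row of $(\bar A_{SS})^{-1}$, written as a column and extended by zeros to $V$. The vector $L^T\mu$ agrees with $e_k$ on $S$, is nonpositive outside $S$, and sums to zero. Thus
\[
L^T\mu=e_k-\nu,
\]
where $\nu$ is a probability vector supported in $V\setminus S$. Since $z\le s$ on $V\setminus S$,
\begin{equation}\label{eq:test}
\mu^TLz=z_k-\nu^Tz\ge z_k-s .
\end{equation}
For the vector $u$ of Lemma~\ref{le:basic}(ii), we also have
\begin{equation}\label{eq:lip}
\mu_i-\mu_j=\mu^TLu=u_k-\nu^Tu\le R_{ij}.
\end{equation}

For $T\in\T$, put
\[
\alpha_T=\min_{i\in T}\mu_i-\min_{j\in\widehat T}\mu_j .
\]
By (\ref{eq:lip}), $0\le\alpha_T\le\delta(T)$. If $\alpha_T>0$, then $\mu$ is positive on $T$, so $T\subseteq S$.

The members of $\T$ containing a given $i$ form a chain that starts at $\{i\}$. The sum of their coefficients telescopes to $\mu_i$, because $\mu\ge0$ and $\mu_0=0$. Hence $\mu=\sum_{T\in\T}\alpha_Te_T$, and
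\[
\mu^TLz=\sum_{T\in\T}\alpha_T\,\sigma(T)\,[Az]_T\le s\sum_{T\in\T}\delta(T)\sigma(T)=\gamma s .
\]
Together with (\ref{eq:test}), this gives $z_k\le(1+\gamma)s$.
\end{proof}

The third lemma bounds $\gamma$ in terms of $n$ alone. The random partitions and the estimate (\ref{eq:FRT}) are those of Fakcharoenphol, Rao and Talwar \cite{FRT}, building on \cite{CKR}. We include the argument to fix the constant.

\begin{lem}\label{le:tree}
Every dominant $M$-matrix of order $n$ has a hierarchy with
\[
\gamma\le24\,nH_{n+1}.
\]
A randomized algorithm finds one in an expected number of $O(n^3)$ operations.
\end{lem}

\begin{proof}
Take $p=A^{-T}e$. Choose a uniformly random order of $V$ and, independently, a uniform $U\in[0,1)$. For $l\in\mathbb Z$, put $\rho_l=2^{l+U}$, and let $c_l(i)$ be the first $k\in V$ in the order with $R_{ik}\le\rho_l$.

Let $\mathcal P_l$ be the partition of $V$ in which $i$ and $j$ share a class exactly when $c_h(i)=c_h(j)$ for all $h\ge l$. Then $\mathcal P_l$ refines $\mathcal P_{l+1}$, and its classes have diameter at most $2\rho_l$. It consists of singletons for small $l$, and of $V$ alone for large $l$. Let $\T$ be the family of all classes that do not contain $0$. Then $(p,\T)$ is a hierarchy.

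For $T\in\T$, let $l(T)$ be the largest $l$ with $T\in\mathcal P_l$. The class of $\mathcal P_{l(T)+1}$ containing $T$ either equals $\widehat T$, or contains $0$, in which case $\widehat T=T\cup\{0\}$. In both cases it contains $\widehat T$, so $\delta(T)\le4\rho_{l(T)}$.

For $i\ne j$, let $l_{ij}$ be the largest $l$ with $c_l(i)\ne c_l(j)$. The sets $T\in\T$ with $i\in T$ and $j\notin T$ have distinct values of $l(T)$, all at most $l_{ij}$. By Lemma~\ref{le:basic}(i) and a geometric sum,
\begin{equation}\label{eq:stretch}
\gamma\le8\sum_{i\ne j}f_{ij}\,\rho_{l_{ij}} .
\end{equation}

Fix $i\ne j$, and let $a_k$ and $b_k$ be the smaller and the larger of $R_{ik}$ and $R_{jk}$. Suppose that $c_l(i)\ne c_l(j)$, and let $k$ be the earlier of these two points. Then $a_k\le\rho_l<b_k$, and $k$ precedes every other point $k'$ with $a_{k'}\le a_k$. The latter event is independent of $U$. Its probability is at most $1/h$ when $a_k$ is the $h$th smallest of the numbers $a_{k'}$. Moreover,
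\[
\mathbb E\sum_{l:\ a_k\le\rho_l<b_k}\rho_l=\frac{b_k-a_k}{\ln2}\le\frac{R_{ij}}{\ln2}.
\]
Summing over $k$ gives
\begin{equation}\label{eq:FRT}
\mathbb E\,\rho_{l_{ij}}\le\frac{H_{n+1}}{\ln2}\,R_{ij}.
\end{equation}
By (\ref{eq:stretch}), (\ref{eq:FRT}) and Lemma~\ref{le:basic}(iii),
\[
\mathbb E\,\gamma\le\frac{16}{\ln2}\,nH_{n+1}<23.1\,nH_{n+1}.
\]
Markov's inequality shows that $\gamma\le24nH_{n+1}$ with probability at least $1/27$.

Computing $p$ and $R$ takes $O(n^3)$ operations. For each $i$, the point $c_l(i)$ changes only at the levels $\lceil\log_2R_{ik}-U\rceil$, $k\ne i$. Once these changes are listed, each $l_{ij}$ is found in $O(n)$ operations. Two points $i,j$ share a class of $\mathcal P_l$ exactly when $l>l_{ij}$, so $\T$ and then $\gamma$ are found in $O(n^3)$ operations. We repeat the random choice until $\gamma\le24nH_{n+1}$.
\end{proof}

We first apply the lemmas to dominant $M$-matrices.

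\begin{thm}\label{th:M}
Let $(p,\T)$ be a hierarchy for a dominant $M$-matrix $A$, and let $x^*$ solve LCP$(A,q)$. For $x\in\R^n$, put $w=Ax+q$ and
\[
\eta_0(x,w)=\max_{T\in\T}\bigl|\min\{\underline x_T,[w]_T\}\bigr| .
\]
Then
\[
\tfrac12\,\eta_0(x,w)\le\|x-x^*\|_\infty\le(1+\gamma)\,\eta_0(x,w).
\]
\end{thm}

\begin{proof}
Let $z=x-x^*$ and $w^*=Ax^*+q$, so that $Az=w-w^*$. By complementarity, $\min\{\underline{x}^*_T,[w^*]_T\}=0$ for every $T\in\T$. Replacing $(x^*,w^*)$ by $(x,w)$ changes the first argument by at most $\|z\|_\infty$. By Lemma~\ref{le:basic}(i), it changes the second by at most $2\|z\|_\infty$. This proves the left inequality.

Now let $s=\eta_0(x,w)$. Then $x\ge-se$, and $[w]_T\ge-s$ for all $T\in\T$.

If $z>s$ on $T$, then $\underline x_T>s$, which forces $[w]_T\le s$. Since $w^*\ge0$, we get $[Az]_T\le s$.

If $-z>s$ on $T$, then $x_i^*>x_i+s\ge0$ for $i\in T$. So $w^*$ vanishes on $T$, and $[-Az]_T=-[w]_T\le s$.

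Lemma~\ref{le:max}, applied to $z$ and to $-z$, gives the right inequality.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{th:main}
Let $M$ be a $B$-matrix, or more generally any matrix for which $B^+$ in \textup{(\ref{eq:split})} is a dominant $M$-matrix. Let $(p,\T)$ be a hierarchy for $B^+$, and put $\lambda_T=[r^+]_T\ge0$. For $q,x\in\R^n$, let $w=Mx+q$ and
\begin{align*}
\eta_1(x)&=\max_{T\in\T}\left|\min\left\{\underline x_T,\ \frac{[w]_T}{1+n\lambda_T/2}\right\}\right|,\\
\eta_2(x)&=\max_{\substack{T,T'\in\T\\ \lambda_T,\lambda_{T'}>0}}
\min\left\{\underline x_T,\ \frac{\lambda_{T'}[w]_T-\lambda_T[w]_{T'}}{\lambda_T+\lambda_{T'}}\right\},
\end{align*}
where an empty maximum is $0$. Then $\eta(x)=\max\{\eta_1(x),\eta_2(x)\}$ and the solution $x^*$ of LCP$(M,q)$ satisfy
\[
\tfrac12\,\eta(x)\le\|x-x^*\|_\infty\le(n+1)\bigl(\gamma+\tfrac32\bigr)\,\eta(x).
\]
In particular, \textup{(\ref{eq:intro})} holds for the hierarchy of Lemma~\textup{\ref{le:tree}}. Given the hierarchy and the numbers $\sigma(T)$, evaluating $\eta(x)$ takes $O(n^2)$ operations.
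\end{thm}

\begin{proof}
The matrix $M$ is a $P$-matrix, since
\[
\det M_{SS}=\bigl(1+e^T(B^+_{SS})^{-1}r^+_S\bigr)\det B^+_{SS}>0
\]
for every nonempty $S\subseteq N$. The operation count follows from $|\T|\le2n-1$.

Let $\eta_0$ be the function of Theorem~\ref{th:M} for $A=B^+$. We claim that, for $s\ge0$, the inequality $\eta(x)\le s$ holds if and only if there is a real $t$ with
\begin{equation}\label{eq:t}
|t|\le ns/2,\qquad\eta_0(x,\,w-tr^+)\le s .
\end{equation}
The second condition in (\ref{eq:t}) says that $x\ge-se$ and that
\begin{align}
t\lambda_T&\le[w]_T+s\quad\text{for all }T\in\T,\label{eq:up}\\
t\lambda_T&\ge[w]_T-s\quad\text{for all }T\in\T\text{ with }\underline x_T>s.\label{eq:low}
\end{align}
A finite system of linear inequalities in $t$ is solvable exactly when those not involving $t$ hold and no lower bound on $t$ exceeds an upper bound.

Comparing (\ref{eq:up}) with $t\ge-ns/2$ gives $[w]_T\ge-s(1+n\lambda_T/2)$. Comparing (\ref{eq:low}) with $t\le ns/2$ gives $[w]_T\le s(1+n\lambda_T/2)$ whenever $\underline x_T>s$. These conditions include the inequalities with $\lambda_T=0$. Together with $x\ge-se$, they are equivalent to $\eta_1(x)\le s$.

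For $\lambda_T,\lambda_{T'}>0$, comparing (\ref{eq:low}) for $T$ with (\ref{eq:up}) for $T'$ gives
\[
\lambda_{T'}[w]_T-\lambda_T[w]_{T'}\le s(\lambda_T+\lambda_{T'})\quad\text{whenever }\underline x_T>s .
\]
These conditions are equivalent to $\eta_2(x)\le s$. This proves the claim.

For $\tau\in\R$, let $y(\tau)$ solve LCP$(B^+,q+\tau r^+)$. Then $y(\tau)$ is nonincreasing in $\tau$, and $x^*=y(\tau^*)$ for $\tau^*=e^Tx^*$. Also,
\begin{equation}\label{eq:shift}
w-tr^+=B^+x+q+(e^Tx-t)\,r^+ .
\end{equation}

For the left inequality, take $t=e^T(x-x^*)$ and $s=2\|x-x^*\|_\infty$. Then $|t|\le ns/2$. By (\ref{eq:shift}) and Theorem~\ref{th:M}, $\eta_0(x,w-tr^+)\le s$. The claim gives $\eta(x)\le s$.

For the right inequality, take $s=\eta(x)$ and choose $t$ as in (\ref{eq:t}). Put $\tau=e^Tx-t$ and $y=y(\tau)$. By (\ref{eq:shift}) and Theorem~\ref{th:M},
\begin{equation}\label{eq:xy}
\|x-y\|_\infty\le(1+\gamma)s .
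\end{equation}
If $\tau\ge\tau^*$, then $y\le x^*$, so $\|y-x^*\|_1=\tau^*-e^Ty\le\tau-e^Ty$. If $\tau<\tau^*$, then $y\ge x^*$, so $\|y-x^*\|_1=e^Ty-\tau^*\le e^Ty-\tau$. In both cases,
\begin{equation}\label{eq:yx}
\|y-x^*\|_\infty\le|\tau-e^Ty|\le|t|+n\|x-y\|_\infty\le n\bigl(\gamma+\tfrac32\bigr)s .
\end{equation}
Adding (\ref{eq:xy}) and (\ref{eq:yx}) completes the proof.
\end{proof}

\begin{rmk}
Once $p$ is known, a hierarchy with $\gamma\le n^2(n+1)$ can be found deterministically in $O(n^2\log n)$ operations. Start from the singletons of $V$, scan the arcs by decreasing weight, and merge the components containing the two ends of each arc. Let $\T$ consist of the components that occur and do not contain $0$.

Suppose that $T\in\T$ is merged with a component $T'$ by an arc of weight $f$. No heavier arc leaves $T$, so $\sigma(T)\le n|T|f$. Every point of $T'$ is joined to $T$, ignoring directions, by at most $|T'|$ arcs of weight at least $f$. Hence $\delta(T)\le|T'|/f$ by Lemma~\ref{le:basic}(ii). Each ordered pair of points lies in at most one of the products $T\times T'$, so $\gamma\le n\sum_T|T||T'|\le n^2(n+1)$.

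In particular, if $(B^+)^Te\ge0$, one can take $p=e$. Theorem~\ref{th:main} then gives a two-sided bound with factor $O(n^4)$ directly from the entries of $M$, without solving a linear system.
\end{rmk}

The method also covers diagonally dominant matrices whose off-diagonal entries have arbitrary signs. The comparison matrix $\langle M\rangle$ has entries $|m_{ii}|$ on the diagonal and $-|m_{ij}|$ elsewhere. It is a dominant $M$-matrix whenever $M$ is strictly or weakly chained row diagonally dominant.

Suppose that $M$ has a positive diagonal and that $\langle M\rangle$ is a dominant $M$-matrix. Then $M$ is a $P$-matrix \cite{CPS}. We use the standard doubling of the index set. Let $M^\sharp$ keep the positive off-diagonal entries of $M$ and be zero elsewhere, and put
\begin{equation}\label{eq:double}
\widetilde A=\begin{bmatrix}M-M^\sharp&-M^\sharp\\-M^\sharp&M-M^\sharp\end{bmatrix}.
\end{equation}
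This matrix has nonpositive off-diagonal entries and maps $(v,v)$ to $(\langle M\rangle v,\langle M\rangle v)$. The choice $v=\langle M\rangle^{-1}e>0$ shows that it is a nonsingular $M$-matrix \cite{BP}, and the choice $v=e$ shows that it is dominant.

\begin{thm}\label{th:H}
Let $M$ have a positive diagonal, and let $\langle M\rangle$ be a dominant $M$-matrix. Let $(p,\T)$ be a hierarchy for the matrix \textup{(\ref{eq:double})} of order $2n$, chosen as in Lemma~\textup{\ref{le:tree}}. For $q,x\in\R^n$, put $w=Mx+q$, $\widetilde w=(w,-w)$ and
\[
\widetilde\eta(x)=\max\Bigl\{0,\ \max_{i\in N}(-x_i),\ \max_{T\in\T}\min\{\underline x_{T\cap N},[\widetilde w]_T\}\Bigr\},
\]
where $\underline x_\emptyset=+\infty$. Then the solution $x^*$ of LCP$(M,q)$ satisfies
\[
\tfrac12\,\widetilde\eta(x)\le\|x-x^*\|_\infty\le(1+48nH_{2n+1})\,\widetilde\eta(x).
\]
\end{thm}

\begin{proof}
Let $z=x-x^*$, $w^*=Mx^*+q$, $\widetilde z=(z,-z)$ and $\widetilde w^*=(w^*,-w^*)$. Then $\widetilde A\widetilde z=\widetilde w-\widetilde w^*$.

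Clearly $-x_i\le\|z\|_\infty$. If $\underline x_{T\cap N}>\|z\|_\infty$, then $x^*>0$ and $w^*=0$ on $T\cap N$. So $[\widetilde w^*]_T\le0$, and Lemma~\ref{le:basic}(i) gives $[\widetilde w]_T\le[\widetilde A\widetilde z]_T\le2\|z\|_\infty$. This proves the left inequality.

Now let $s=\widetilde\eta(x)$, and suppose that $\widetilde z>s$ on $T\in\T$. Then $\underline x_{T\cap N}>s$, so $[\widetilde w]_T\le s$. If $i\in N$ and $n+i\in T$, then $x_i^*>x_i+s\ge0$, so $w_i^*=0$. Hence $[\widetilde w^*]_T\ge0$ and $[\widetilde A\widetilde z]_T\le s$. Lemma~\ref{le:max} gives $\|z\|_\infty=\max_k\widetilde z_k\le(1+\gamma)s$, and $\gamma\le48nH_{2n+1}$.
\end{proof}

\begin{rmk}
Let $M$ be any $H$-matrix with positive diagonal, so that $\langle M\rangle$ is a nonsingular $M$-matrix. Choose $v>0$ with $\langle M\rangle v\ge0$. Theorem~\ref{th:H}, applied to $\diag(v)^{-1}M\diag(v)$, gives a two-sided bound with the same constants for the weighted error $\max_i|x_i-x_i^*|/v_i$.
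\end{rmk}

We next compare these bounds with what other residuals can achieve. The norm $\|r(x)\|_\infty$ is the maximum of the $3n$ functions $\min\{x_i,w_i\}$, $-x_i$ and $-w_i$, each of which is concave in $(x,q)$. In the same way, $\eta_0$ and $\widetilde\eta$ are maxima of $O(n)$ concave functions, and $\eta$ is a maximum of $O(n^2)$ concave functions. The following theorem applies to every residual of this form, however it depends on the matrix.

\begin{thm}\label{th:lower}
Let $j\ge1$ and $n\ge4(j+1)$ be integers, let $\theta\in\R$, and put
\[
M_\theta=\begin{bmatrix}nI-ee^T&0\\ \theta e^T&1\end{bmatrix}\in\R^{n\times n},
\]
where the leading block has order $n-1$. Let $x^*(q)$ solve LCP$(M_\theta,q)$. Suppose that $\phi$ is the maximum of at most $2^j$ concave functions on $\R^{2n}$, and that $\Gamma>0$ satisfies
\[
\phi(x,q)\le\|x-x^*(q)\|_\infty\le\Gamma\,\phi(x,q)\qquad\text{for all }x,q\in\R^n.
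\]
Then
\[
\Gamma\ge\frac{n\max\{2,\,n|\theta|\}}{4(j+1)} .
\]
\end{thm}

\begin{proof}
The leading block is a strictly diagonally dominant $M$-matrix, so $M_\theta$ is a $P$-matrix. Let $N'=\{1,\dots,n-1\}$. Fix $x=n|\theta|e_n$ and $q_n=-n|\theta|-\theta$, and consider only vectors $q$ with $q_i\ge-1$ for $i\in N'$.

Put $\Sigma(q)=\sum_{i\in N'}x_i^*(q)$. By (\ref{eq:CX}), this function is continuous. For $i\in N'$, either $x_i^*=0$ or $nx_i^*-\Sigma+q_i=0$. Hence
\begin{equation}\label{eq:xi}
nx_i^*\le\Sigma+1 .
\end{equation}
Summing over $N'$ gives $\Sigma\le n-1$. It follows that $x_n^*=n|\theta|+\theta(1-\Sigma)$, since this number is nonnegative. Therefore
\begin{equation}\label{eq:E}
E(q):=\|x-x^*(q)\|_\infty=\max\Bigl\{\max_{i\in N'}x_i^*,\ |\theta|\,|\Sigma-1|\Bigr\}.
\end{equation}

Suppose that $q_i\ge n$ on a set $Z\subseteq N'$ and $q_i=-1$ on $N'\setminus Z$. Substitution shows that
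\begin{equation}\label{eq:Z}
x_i^*=0\ \text{ on }Z,\qquad x_i^*=\frac1{|Z|+1}\ \text{ on }N'\setminus Z,\qquad\Sigma=\frac n{|Z|+1}-1 .
\end{equation}
For each $Z\subseteq N'$ with $|Z|=j$, let $q^Z$ equal $n^2$ on $Z$ and $-1$ on $N'\setminus Z$. By (\ref{eq:E}), (\ref{eq:Z}) and $n\ge4(j+1)$,
\[
\Sigma(q^Z)\ge3,\qquad E(q^Z)\ge E_0:=\frac{\max\{2,n|\theta|\}}{2(j+1)} .
\]
So one of the concave functions defining $\phi$, say $\psi$, satisfies $\psi(x,q^Z)\ge E_0/\Gamma$ for at least $2^{-j}\binom{n-1}{j}$ of these sets $Z$. Their union $W$ obeys
\[
2^{-j}\binom{n-1}{j}\le\binom{|W|}{j}\le\Bigl(\frac{|W|}{n-1}\Bigr)^j\binom{n-1}{j},
\]
so $|W|\ge(n-1)/2$.

Choose at most $n-1$ of these sets with union $W$, and let $\bar q$ be the average of their vectors $q^Z$. Then $\bar q_i=-1$ on $N'\setminus W$, and $\bar q_i\ge(n^2+1)/(n-1)-1\ge n$ on $W$. By (\ref{eq:Z}), $\Sigma(\bar q)<1$.

On the segment from $\bar q$ to one of the chosen $q^Z$, there is therefore a point $q^\circ$ with $\Sigma(q^\circ)=1$. By (\ref{eq:xi}) and (\ref{eq:E}), $E(q^\circ)\le2/n$. Concavity of $\psi$ now gives
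\[
E_0/\Gamma\le\psi(x,q^\circ)\le E(q^\circ)\le2/n,
\]
which is the assertion.
\end{proof}

For a maximum of polynomially many concave functions, we can take $j=O(\log n)$. For large $n$, three choices of $\theta$ then have the following consequences for residuals in this class.
\begin{enumerate}
\item[(a)] $M_{1/2}$ is a $B$-matrix, and $\Gamma\ge n^2/(8j+8)$. So the factor in (\ref{eq:intro}) is optimal up to $O(\log^2n)$.
\item[(b)] $M_0$ is a symmetric, strictly diagonally dominant $M$-matrix, and $\Gamma\ge n/(2j+2)$. So the factor $O(n\log n)$ obtained from Lemma~\ref{le:tree} in Theorems~\ref{th:M} and~\ref{th:H} is optimal up to $O(\log^2n)$.
\item[(c)] $M_\theta$ is a nonsingular $M$-matrix for $\theta<0$, and $\Gamma\to\infty$ as $\theta\to-\infty$. So for general $M$-matrices, no factor depending only on $n$ is possible in the unweighted norm.
\end{enumerate}

\begin{example}\label{ex}
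For $k\ge2$, consider the $B$-matrix
\[
M=\begin{bmatrix}1+\frac1k&-1&0\\-1&1+\frac1k&0\\1&1&2\end{bmatrix},
\qquad
B^+=\begin{bmatrix}1+\frac1k&-1&0\\-1&1+\frac1k&0\\0&0&1\end{bmatrix},
\]
with $r^+=(0,0,1)^T$. Take $q=-Me$, so that $x^*=e$, and let
\[
x'=(2,2,0)^T,\qquad x''=e+\tfrac1{2k+1}(1,-1,0)^T .
\]
Then $r(x')=(\frac1k,\frac1k,0)^T$ and $r(x'')=(\frac1k,-\frac1k,0)^T$, whereas
\[
\|x'-x^*\|_\infty=1,\qquad\|x''-x^*\|_\infty=\frac1{2k+1}.
\]
Hence every upper bound that depends on $x$ only through $|r(x)|$ overestimates the error of $x''$ by a factor of at least $2k+1$. This includes (\ref{eq:CX}) with the exact value of $\kappa(M)$. At $x''$, Theorem~\ref{th:GP} gives the error bound $2$, and Theorem~\ref{th:LGY} gives
\[
\frac{2(k+1)(3k+2)}{k(2k+1)}>3 .
\]

Now take $p=e$ and $\T=\{\{1\},\{2\},\{3\},\{1,2\}\}$. The values of $\sigma$ are $1+\frac1k$, $1+\frac1k$, $1$ and $\frac2k$. The values of $\delta$ are $\frac{2k}{2k+1}$, $\frac{2k}{2k+1}$, $1$ and $\frac{k(k+1)}{2k+1}$. Thus
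\[
\gamma=1+\frac{6(k+1)}{2k+1}\le5,\qquad\eta(x')=1,\qquad\eta(x'')=\frac1{k+1}.
\]
Theorem~\ref{th:main} gives
\[
\frac12\le\|x'-x^*\|_\infty\le26,\qquad
\frac1{2(k+1)}\le\|x''-x^*\|_\infty\le\frac{26}{k+1}.
\]
Both errors are determined up to a factor independent of $k$.
\end{example}

\section{Conclusions}

For $B$-matrices, an explicit residual determines the error of an approximate solution of LCP$(M,q)$ up to a factor $O(n^2\log n)$, however weak the dominance of $B^+$ is. For weakly chained row diagonally dominant matrices with positive diagonal, the factor is $O(n\log n)$. The hierarchy depends only on the matrix, so its cost is paid once for all iterates $x$ and all vectors $q$.

Among maxima of polynomially many concave functions, a gap of order $\log^2n$ remains between our upper and lower bounds. The lower bounds do not apply to residuals outside that class. We have worked in exact arithmetic and have not analysed rounding errors in $p$ or in $Mx+q$.

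\end{document}
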